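\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Pc}{\mathcal{P}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\title{A Chow--Rashevskii theory for\\ constrained unbalanced optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Nishino, Bauer, Needham and Charon recently added affine integral constraints on the density, momentum and source to the Wasserstein--Fisher--Rao problem. Their existence theorem presupposes a feasible path, and they left the general study of feasibility open. We give necessary and sufficient conditions for two classes of constraints on a compact domain.

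The first class consists of Lipschitz, time-dependent constraints that satisfy a generic nonholonomy condition. For endpoints that do not charge the boundary, feasibility is equivalent to an explicit Dini condition at the initial and final times, and it implies the existence of Lagrange multipliers. These results also hold for classical balanced transport.

The second class consists of all stationary systems, with continuous coefficients, that bound moments of the density and impose signs on moments of the controls. Here a finite procedure finds every obstruction to unbalanced feasibility, with no rank condition and for arbitrary endpoints. For this class we also prove that the staggered scheme with $N\ge3$ time steps, with space left continuous, gives the optimal cost within a factor $1+C/N$. The constant $C$ is absolute.
\end{abstract}

\tableofcontents

\section{Introduction}

Optimal transport compares two probability measures through the least kinetic energy needed to move one onto the other \cite{BB}. Its unbalanced version \cite{CPSV,KMV,LMS} also lets mass grow and decay, and leads to the Wasserstein--Fisher--Rao (WFR) distance. In applications the motion is often only partly free. Mass may have to avoid an obstacle, follow a current, or grow at a measured rate.

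Bauer, Charon, Needham and Nishino \cite{BCNN} modeled such information by affine constraints on the density. The same authors extended the model to the control variables in \cite{NBNC}, and gave a convex solver for it. Informally, one minimizes
\begin{equation}\label{eq:informal}
\int_0^1\!\!\int_\Omega\frac{|\omega|^2+\delta^2\zeta^2}{2\rho}\,dx\,dt
\qquad\text{subject to}\qquad
\partial_t\rho+\nabla\cdot\omega=\zeta,
\end{equation}
with given endpoints $\rho_0,\rho_1$, under $d$ constraints of the form
\begin{equation}\label{eq:box}
F_i^-(t)\le\int_\Omega\big(H_i^\rho\rho+H_i^\omega\cdot\omega+H_i^\zeta\zeta\big)\,dx\le F_i^+(t)
\qquad\text{for a.e. }t.
\end{equation}
The problem is \emph{feasible} if some path of finite energy satisfies \eqref{eq:box}. For continuous data, feasibility implies that a minimizer exists \cite{NBNC}. The remaining question is when the problem is feasible, and it is left open in \cite[Section 6]{NBNC}. For constraints on the controls, the known sufficient condition \cite[Section 3.3]{NBNC} requires stationary data and endpoints whose densities are bounded below on a common open set. This excludes empirical measures and measures with disjoint supports.

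A constraint on the momentum restricts velocities, so the natural comparison is with sub-Riemannian geometry \cite{Mont}. There, reachability depends on Lie brackets of all orders, distances can have arbitrarily small H\"older exponents, and minimizers may have no normal Lagrange multiplier. We show that averaged constraints behave very differently. A small amount of mass $r(t)^2$, circulating quickly, can supply a missing flux $e(t)$ at a cost of order
\[
\int_0^1\Big(\dot r^2+\frac{|e|^2}{r^2}\Big)\,dt .
\]
We determine exactly how far this mechanism reaches in two settings.

\subsection{Main contributions}

\noindent{\bf An exact criterion for generic constraints.}
Suppose that $H$ is Lipschitz and that the fields $K_i=H_i^\omega-\nabla H_i^\zeta$ are linearly independent at each time. For endpoints that do not charge $\partial\Omega$, Theorem~\ref{thm:main} identifies all functions of time that occur as the middle term of \eqref{eq:box}. They form an affine space, described by a Dini condition at $t=0$ and $t=1$. When the bounds are H\"older continuous, feasibility reduces to two linear programs in $d$ variables (Corollary~\ref{cor:LP}).

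\smallskip
\noindent{\bf Multipliers and the constrained distance.}
Under the same assumptions, every feasible problem has a Lagrange multiplier (Theorem~\ref{thm:mult}). For stationary homogeneous equality constraints on the controls in this class, any two measures can be joined. On sets of bounded mass, their constrained distance is at most a constant times the square root of the unconstrained one, and this exponent is sharp (Theorem~\ref{thm:chow}). All of these results also hold for balanced transport, where independence is taken modulo gradients.

\smallskip
\noindent{\bf An orbit theorem without rank conditions.}
We then consider arbitrary stationary bounds on moments of $\rho$, together with sign conditions on moments of $(\omega,\zeta)$. The coefficients need only be continuous. Theorem~\ref{thm:orbit} characterizes all pairs of measures that can be joined in the unbalanced model. The obstructions are monotone quantities, some of which appear only after others have confined the support. All are found after at most $d+1$ reductions of the support.

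\smallskip
\noindent{\bf A universal estimate for the time discretization.}
For this second class, and for more general convex constraints, Theorem~\ref{thm:time} compares the optimal cost with that of the time-stepping scheme of \cite{NBNC}, with space left continuous. With $N\ge3$ steps the two agree within a factor $1+C/N$. The constant is independent of the constraints, the endpoints, the domain, the dimension and $\delta$.

\subsection{Relationship to existing literature}

The closest results are the sufficient conditions of \cite{BCNN,NBNC}. We take two ideas from \cite[Section 3.3]{NBNC}: mixing measures with weights that vanish quadratically in time, and correcting the constraints by a flow that leaves the density unchanged. The fields $K_i$ also come from that paper.

Transport with \emph{pointwise} nonholonomic constraints is studied in \cite{AL,FR,KL}. Wu and Rantzer \cite{WR} recently characterized reachability for pointwise controlled unbalanced dynamics by Hamilton--Jacobi inequalities. In those models each particle obeys the constraint, whereas here particles may compensate for one another. Theorem~\ref{thm:orbit} plays the role of Sussmann's orbit theorem \cite{Suss}, and its iteration is a form of facial reduction \cite{BW}.

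The staggered scheme goes back to \cite{PPO}. For unconstrained balanced transport, convergence of time--space discretizations is studied in \cite{Lav}, and rates are obtained in \cite{IL}. Those arguments smooth in space, which does not preserve general constraints. We average only in time.

\subsection{Motivating examples}

\noindent{\bf Currents and growth budgets.}
The experiments of \cite{NBNC} constrain $\int H^\omega\cdot d\omega$ or $\int H^\zeta d\zeta$. With Lipschitz weights, a single such constraint satisfies our independence condition as soon as $H^\omega\not\equiv0$, respectively $H^\zeta$ is not constant. Stationary sign conditions on these quantities may be combined with barriers, a fixed total mass or vanishing first moments in Theorem~\ref{thm:orbit}.

\smallskip
\noindent{\bf Prescribed angular momentum.}
Suppose that a point mass at the center of a disc must spread to the uniform measure while its angular momentum equals $F(t)=\log(e/t)^{-p}$. Theorem~\ref{thm:main} shows that this is possible exactly when $p>1$, in both the balanced and the unbalanced model.

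\subsection{Outline of the paper}

Section~\ref{sec:back} fixes notation. Section~\ref{sec:nh} treats nonholonomic constraints, and Section~\ref{sec:orbit} proves the orbit theorem. Section~\ref{sec:time} concerns the time-discrete problem. Section~\ref{sec:concl} describes what remains open.

\section{Background: Dynamic Transport and the WFR Energy}\label{sec:back}

Let $\Omega\subset\R^n$ be the closure of a bounded connected open set with $C^1$ boundary. We collect the controls in one vector measure $m=(\omega,\zeta)$ and write $\partial m=\zeta-\nabla\cdot\omega$. This is understood without boundary flux:
\[
\langle\partial m,\phi\rangle=\int\nabla\phi\cdot d\omega+\int\phi\,d\zeta,
\qquad\phi\in C^1(\Omega).
\]

\begin{definition}[Action and paths]
Let $0<\delta<\infty$. If $\rho\ge0$ and $m=(v,g)\rho$, the \textbf{action} is
\[
\A(\rho,m)=\frac12\int_\Omega\big(|v|^2+\delta^2g^2\big)\,d\rho .
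\]
Otherwise it is $+\infty$. A \textbf{path} $\mu=(\rho_t,m_t)_{t\in[0,1]}$ is a distributional solution of $\partial_t\rho_t=\partial m_t$, with $\rho_t$ weakly continuous, whose energy $\E(\mu)=\int_0^1\A(\rho_t,m_t)\,dt$ is finite.
\end{definition}

We also allow $\delta=\infty$, which stands for balanced transport. In that case $\zeta=0$, all source components are omitted, and the endpoints are probability measures.

The action is convex, positively homogeneous and weakly lower semicontinuous \cite{CPSV}. It is nonincreasing in $\rho$ and quadratic in $m$. Hence, for weights $p_s\ge0$ and $j_s$,
\begin{equation}\label{eq:jensen}
\A\Big(\int p_s\rho_s\,ds,\int j_sm_s\,ds\Big)\le\int\frac{j_s^2}{p_s}\,\A(\rho_s,m_s)\,ds,
\end{equation}
and likewise for sums.

Any two endpoints are joined by a path whose energy is bounded in terms of $\Omega$, $\delta$ and their masses. For $\delta<\infty$ one may take $(1-t)^2\rho_0+t^2\rho_1$. For $\delta=\infty$ one moves the mass along curves of bounded length. By a change of time, any path can be made to satisfy $\A(\rho_t,m_t)\le\E(\mu)+\varepsilon$ for a.e.\ $t$, where $\E(\mu)$ is its original energy.

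\begin{lemma}\label{lem:lip}
Along a path the total mass is bounded. Put $s(t)=1+\A(\rho_t,m_t)^{1/2}$. For every Lipschitz $\Phi:[0,1]\times\Omega\to\R^k$ there is a constant $C$ such that
\[
\Big|\int\Phi(t)\,d\rho_t-\int\Phi(0)\,d\rho_0\Big|
+\Big|\|\Phi(t)\|_{L^2(\rho_t)}-\|\Phi(0)\|_{L^2(\rho_0)}\Big|\le C\int_0^ts .
\]
If $\Phi$ does not depend on time, the second term is at most $C\int_0^t\A^{1/2}$, with $C$ depending only on $\Phi$ and $\delta$.
\end{lemma}

\begin{proof}
By extension and mollification we may assume $\Phi\in C^1$. Let $Q(t)=\|\Phi(t)\|_{L^2(\rho_t)}$. Testing the continuity equation with $|\Phi|^2$ and applying Cauchy--Schwarz gives
\[
|(Q^2)'|\le Q\big(2\|\partial_t\Phi\|_\infty\,\rho_t(\Omega)^{1/2}+C\A^{1/2}\big).
\]
The choice $\Phi=1$ bounds the mass, and the claims about $Q$ follow. Testing with $\Phi$ itself gives the remaining estimate.
\end{proof}

\section{Nonholonomic Constraints}\label{sec:nh}

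In this section $\delta\in(0,\infty]$, and $H=(H^\rho,H^\omega,H^\zeta)$ is Lipschitz on $[0,1]\times\Omega$.

\subsection{The constraint model}

Let $\Lambda(t,x)$ be the matrix whose $d$ rows are $(H_i^\omega,H_i^\zeta)$. The \textbf{output} of a path is
\[
\Hc\mu(t)=\int H^\rho(t)\,d\rho_t+\int\Lambda(t)\,dm_t\in\R^d .
\]
Thus \eqref{eq:box} says that $\Hc\mu(t)$ lies in the box $B(t)=\{y\in\R^d:F^-(t)\le y\le F^+(t)\}$. The bounds are measurable and may be infinite. We assume that the boxes are nonempty.

\begin{definition}
The constraints are \textbf{nonholonomic} if there are no $t\in[0,1]$, $\lambda\in\R^d\setminus\{0\}$ and function $\phi$ such that $\lambda^T\Lambda(t)=(\nabla\phi,\phi)$ in the interior of $\Omega$. For $\delta=\infty$, the excluded identity is $\lambda^T\Lambda(t)=\nabla\phi$.
\end{definition}

For $\delta<\infty$ this is the independence of the fields $K_i$. The role of the endpoints is captured by the following finite-dimensional data, for $i=0,1$:
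\[
b_i=\int H^\rho(i)\,d\rho_i,\qquad
G_i=\int\Lambda(i)\Lambda(i)^T\,d\rho_i,\qquad
P_i=\text{the orthogonal projection onto }\ker G_i .
\]
We put $b(t)=(1-t)b_0+tb_1$, and we will use the assumption
\begin{equation}\label{eq:int}
\text{restricting the integral in $G_i$ to $\operatorname{int}\Omega$ does not lower its rank,}\qquad i=0,1.
\end{equation}
It holds whenever $\rho_0(\partial\Omega)=\rho_1(\partial\Omega)=0$.

Let $\mathcal I_0$ be the family of intervals $[2^{-j-1},2^{-j}]$, $j\ge1$, and let $\mathcal I_1$ be its image under $t\mapsto1-t$. For $e\in L^2(0,1)$ define
\[
e_I=\Big(\frac1{|I|}\int_I|e|^2\Big)^{1/2},\qquad
[e]_i=\sum_{I\in\mathcal I_i}e_I,\qquad
[e]=[e]_0+[e]_1 .
\]
The condition $[e]_i<\infty$ says that $e$ vanishes at time $i$ in a Dini sense. Finally, let $X$ be the Banach space of functions $e\in L^2(0,1;\R^d)$ with
\[
\|e\|_X=\|e\|_{L^2}+[P_0e]_0+[P_1e]_1<\infty .
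\]

\subsection{Feasibility of the constrained problem}

\begin{theorem}\label{thm:main}
Suppose that $H$ is Lipschitz and nonholonomic and that \eqref{eq:int} holds. Then
\[
\{\Hc\mu:\ \mu\text{ is a path from }\rho_0\text{ to }\rho_1\}=b+X .
\]
In particular, \eqref{eq:box} is feasible if and only if some $F\in b+X$ satisfies $F(t)\in B(t)$ for a.e.\ $t$.
\end{theorem}

The proof relies on two lemmas. The first explains the Dini condition.

\begin{lemma}\label{lem:hardy}
Let $e\in L^2(0,1)$.
\begin{enumerate}
\item[(a)] If $|e(t)|\le Cs(t)\int_0^ts$ near $0$, where $0\le s\in L^2(0,1)$, then $[e]_0<\infty$.
\item[(b)] If $0<[e]<\infty$, there is $r\in H_0^1(0,1)$ with $0<r\le1/2$ on $(0,1)$ and
\[
\int_0^1\Big(\dot r^2+\frac{|e|^2}{r^2}\Big)\,dt\le C\big([e]+[e]^2\big),
\]
where $C$ is absolute.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $a(t)=\int_0^ts$. For $I=[2^{-j-1},2^{-j}]$ with $j$ large,
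\[
e_I\le C\,2^{j/2}a(2^{-j})\,\|s\|_{L^2(I)} .
\]
Since $a$ is nondecreasing, Hardy's inequality gives
\[
\sum_j2^ja(2^{-j})^2\le C\int_0^1\frac{a^2}{t^2}\,dt\le C\|s\|_{L^2}^2 .
\]
Now sum over $j$ and use Cauchy--Schwarz.

(b) Put $\hat e_I=e_I+[e]\,|I|$, so that $\sum_I\hat e_I=2[e]$. At the common endpoint of two adjacent intervals $I,J$, set $r^2=|I|\hat e_I+|J|\hat e_J$. Interpolate $r$ linearly between these points. Then $r\to0$ at both ends of $(0,1)$.

On $I$ we have $r^2\ge|I|\hat e_I$, so $\int_I|e|^2/r^2\le e_I$. Adjacent lengths differ by a factor of at most two, so $\int\dot r^2\le C\sum_I\hat e_I$. Replacing $r$ by $\min(r,1/2)$ adds at most $4\|e\|_{L^2}^2\le4[e]^2$ to the integral.
\end{proof}

The second lemma realizes every output whose difference from $b$ vanishes at both ends in this sense. It does not require \eqref{eq:int}.

\begin{lemma}\label{lem:res}
Let $H$ be nonholonomic. If $[F-b]<\infty$, there is a path from $\rho_0$ to $\rho_1$ with output $F$.

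If moreover $H^\rho=0$ and $\rho_0=\rho_1$ has mass at most $M$, the path can be chosen with $\E(\mu)\le C([F]+[F]^2)$, where $C=C(H,\Omega,\delta,M)$.
\end{lemma}

\begin{proof}
\emph{Step 1: flows that leave the density unchanged.}
Consider controls $w=(z,\nabla\cdot z)\,dx$ with $z$ smooth and compactly supported in $\operatorname{int}\Omega$. If $\delta=\infty$, require also $\nabla\cdot z=0$. These controls satisfy $\partial w=0$.

For fixed $t$, the vectors $\int\Lambda(t)\,dw$ span $\R^d$. Indeed, a vector $\lambda\ne0$ orthogonal to all of them would violate nonholonomy. For $\delta<\infty$ this follows by integration by parts. For $\delta=\infty$ it is de Rham's lemma: a field orthogonal to all compactly supported divergence-free fields is a gradient.

By compactness of $[0,1]$, we can choose $w_1,\dots,w_q$ so that the matrix $R(t)$ with columns $\int\Lambda(t)\,dw_k$ has rank $d$ for all $t$. Its pseudoinverse $R(t)^+$ is then bounded.

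\emph{Step 2: a path with a diffuse part.}
Take $r$ from Lemma~\ref{lem:hardy}(b), applied to $|F-b|+t(1-t)$. Choose $\theta:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$, with $\sqrt\theta$ and $\sqrt{1-\theta}$ smooth. Set
\[
\alpha_0=(1-r^2)(1-\theta),\qquad
\alpha_1=(1-r^2)\theta,\qquad
\rho_t=\alpha_0\rho_0+\alpha_1\rho_1+r^2\sigma .
\]
If $\delta<\infty$, let $\sigma$ be normalized Lebesgue measure and let $\bar m_t=(0,\partial_t\rho_t)$.

If $\delta=\infty$, take a path $(\tilde\rho_s,\tilde m_s)$ from $\rho_0$ to $\rho_1$ that rests at normalized Lebesgue measure during $[1/3,2/3]$. Its energy can be bounded in terms of $\Omega$. Put
\[
\sigma=\int_0^1\tilde\rho_s\,ds,\qquad
\xi_0=-\int_0^1(1-s)\tilde m_s\,ds,\qquad
\xi_1=\int_0^1s\,\tilde m_s\,ds .
\]
Then $\partial\xi_i=\rho_i-\sigma$, and $\A(\sigma,\xi_i)\le C$ by \eqref{eq:jensen}. Let $\bar m_t=\dot\alpha_0\xi_0+\dot\alpha_1\xi_1$.

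In both cases $\partial_t\rho_t=\partial\bar m_t$ and $\rho_t\ge cr^2dx$ for some $c>0$. Since $r$ is bounded below where $\theta$ varies, we also have
\[
\A(\rho_t,\bar m_t)\le C(\dot r^2+r^2),\qquad
|\bar m_t|(\Omega)\le Cr(|\dot r|+r).
\]

\emph{Step 3: correction.}
The residual $e=F-\Hc(\rho,\bar m)$ satisfies
\[
|e|\le|F-b|+Ct(1-t)+Cr(|\dot r|+r),
\]
so $\int|e|^2/r^2<\infty$. Let
\[
m_t=\bar m_t+\sum_k\big(R(t)^+e(t)\big)_k\,w_k .
\]
The continuity equation is preserved, the output is now $F$, and
\[
\A(\rho_t,m_t)\le C\big(\dot r^2+r^2+|e|^2/r^2\big).
\]

For the last assertion, use the constant path if $F=0$. Otherwise take $\theta\equiv0$ and apply Lemma~\ref{lem:hardy}(b) to $|F|$. The term $t(1-t)$ is then absent, and all constants have the stated dependence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Necessity.}
Let $F=\Hc\mu$, and let $s$ be as in Lemma~\ref{lem:lip}. Then $|F|\le Cs$, so $F\in L^2$. Since $P_0G_0P_0=0$, the matrix $P_0\Lambda(0)$ vanishes $\rho_0$-a.e. Applying Lemma~\ref{lem:lip} to $H^\rho$ and to $P_0\Lambda$ gives
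\[
|P_0(F(t)-b(t))|
\le C\int_0^ts+C\|P_0\Lambda(t)\|_{L^2(\rho_t)}\,\A(\rho_t,m_t)^{1/2}
\le Cs(t)\int_0^ts .
\]
Lemma~\ref{lem:hardy}(a) yields $[P_0(F-b)]_0<\infty$. The argument at $t=1$ is the same.

\emph{Sufficiency.}
Let $F-b\in X$. We first use the mass of $\rho_0$ to produce the component of the output in $\ran G_0$. By \eqref{eq:int}, there is a continuous $\chi\ge0$, compactly supported in $\operatorname{int}\Omega$, such that
\[
G^\chi=\int\chi\,\Lambda(0)\Lambda(0)^T\,d\rho_0
\]
has the same range as $G_0$. Put $\lambda=2(G^\chi)^+(F-b)\in L^2$, so that $G^\chi\lambda=2(I-P_0)(F-b)$. Define positions $Y_t(x)$ and weights $M_t(x)$ by
\[
\big(Y_t(x)-x,\ \log M_t(x)\big)=\chi(x)\Lambda(0,x)^T\int_0^t\lambda ,
\]
with $M_t=1$ if $\delta=\infty$. For $t$ in a short interval $[0,\tau]$, the map $Y_t$ takes values in $\Omega$. The measures
\[
\rho_t'=(Y_t)_\#(M_t\rho_0),\qquad
m_t'=(Y_t)_\#\big(M_t\,\chi\,\Lambda(0)^T\lambda(t)\,\rho_0\big)
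\]
solve the continuity equation, with action at most $C|\lambda(t)|^2$. Now let $s=1+|\lambda|$. Because $H$ is Lipschitz, their output is
\[
b(t)+2(I-P_0)(F(t)-b(t))+O\Big(s(t)\int_0^ts\Big).
\]

Make the same construction backward from $\rho_1$ on $[1-\tau,1]$, and join the two pieces by any path. Call the result $\mu'$. The function $F''=2F-\Hc\mu'$ is in $L^2$, and near $0$ it satisfies
\[
F''-b=2P_0(F-b)+O\Big(s(t)\int_0^ts\Big).
\]
The analogous formula holds near $1$. Hence $[F''-b]<\infty$ by Lemma~\ref{lem:hardy}(a). Lemma~\ref{lem:res} gives a path $\mu''$ with output $F''$. Then $(\mu'+\mu'')/2$ joins $\rho_0$ to $\rho_1$ and has output $F$.
\end{proof}

\begin{corollary}\label{cor:LP}
In the setting of Theorem~\ref{thm:main}, suppose that each bound $F_i^\pm$ is H\"older continuous or identically infinite. Then \eqref{eq:box} is feasible if and only if
\[
B(0)\cap(b_0+\ran G_0)\ne\emptyset
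\qquad\text{and}\qquad
B(1)\cap(b_1+\ran G_1)\ne\emptyset .
\]
\end{corollary}

\begin{proof}
If $F\in b+X$ satisfies the bounds, then $P_0(F(t)-b_0)\to0$ along a sequence $t\to0$ with $F(t)\in B(t)$. So $P_0b_0$ lies in the closure of $P_0B(0)$. This set is a polyhedron, hence closed. The same holds at $t=1$.

Conversely, interpolate linearly between points of the two intersections, and project the result onto $B(t)$. This gives a H\"older function $F$ with $P_i(F(i)-b_i)=0$ for $i=0,1$. Therefore $F-b\in X$.
\end{proof}

\begin{remark}[Genericity]
If $\delta<\infty$ or $n\ge2$, nonholonomy is an open and dense condition in the Lipschitz norm. It is open because it is equivalent to the rank condition in Step 1 of Lemma~\ref{lem:res}. For density, fix $d+1$ linearly independent controls $w_k$. Small smooth changes of $\Lambda$ add arbitrary small constant matrices to $R(t)$. The rank-deficient $d\times(d+1)$ matrices have codimension two, so almost every translate of the Lipschitz curve $R$ avoids them.
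\end{remark}

\subsection{Existence of Lagrange multipliers}

Theorem~\ref{thm:main} says that the set of outputs is a whole affine space. No feasible output lies on its boundary, and this serves as a constraint qualification.

\begin{theorem}\label{thm:mult}
In the setting of Theorem~\ref{thm:main}, suppose that \eqref{eq:box} is feasible, with optimal cost $V$. Then a minimizer exists. Moreover, there is $\psi\in L^2_{\rm loc}(0,1;\R^d)$, with $\psi\cdot e$ integrable for all $e\in X$, such that a feasible path $\mu$ is optimal if and only if both of the following hold:
\begin{enumerate}
\item[(i)] $\mu$ minimizes $\E(\mu)-\int_0^1\psi\cdot(\Hc\mu-b)\,dt$ among all paths from $\rho_0$ to $\rho_1$;
\item[(ii)] almost everywhere, $(\Hc\mu)_i=F_i^-$ where $\psi_i>0$, and $(\Hc\mu)_i=F_i^+$ where $\psi_i<0$.
\end{enumerate}
If $G_0$ and $G_1$ are invertible, then $\psi\in L^2$, and the softly constrained cost
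\[
V_\varepsilon=\inf_\mu\Big\{\E(\mu)+\frac1{2\varepsilon}\int_0^1\dist\big(\Hc\mu(t),B(t)\big)^2dt\Big\}
\]
satisfies $V-\frac\varepsilon2\|\psi\|_{L^2}^2\le V_\varepsilon\le V$.
\end{theorem}

\begin{proof}
Paths of bounded energy from $\rho_0$ to $\rho_1$ have bounded total variation as measures on $[0,1]\times\Omega$. Along a weakly convergent subsequence, the continuity equation passes to the limit, the energy is lower semicontinuous, and the outputs converge weakly in $L^2$. This gives a minimizer $\mu^*$. It also shows that the convex function
\[
J(e)=\inf\{\E(\mu):\Hc\mu=b+e\}
\]
is lower semicontinuous on $X$. By Theorem~\ref{thm:main}, $J$ is finite on all of $X$. A finite, lower semicontinuous convex function on a Banach space is continuous \cite[Chapter I]{ET}.

The point $e^*=\Hc\mu^*-b$ minimizes $J$ on the closed convex set $S=\{e\in X:b+e\in B\text{ a.e.}\}$. Since $J$ is continuous, the sum rule for subdifferentials gives $\psi\in X^*$ such that
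\begin{equation}\label{eq:sub}
J(e)\ge V+\langle\psi,e-e^*\rangle\quad(e\in X),
\qquad
\langle\psi,e-e^*\rangle\ge0\quad(e\in S).
\end{equation}
Compactly supported $L^2$ functions are dense in $X$, so $\psi$ is represented by a function in $L^2_{\rm loc}$. Multiplying $e$ by a measurable sign does not change its norm. Hence $\int|\psi\cdot e|\le\|\psi\|_{X^*}\|e\|_X$.

Let $\mu$ be feasible and put $e=\Hc\mu-b$. Then
\[
\E(\mu)-V=\big(\E(\mu)-V-\langle\psi,e-e^*\rangle\big)+\langle\psi,e-e^*\rangle ,
\]
and both terms are nonnegative. The first vanishes exactly when (i) holds. The second vanishes exactly when $e$ minimizes $\langle\psi,\cdot\rangle$ on $S$. Varying one component of $e$ on measurable subsets of compact subintervals shows that this is (ii).

If both $G_i$ are invertible, then $X=L^2$. Given any path, let $b+\tilde e$ be the pointwise projection of its output $b+e$ onto $B$. By \eqref{eq:sub},
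\[
\E(\mu)\ge V-\|\psi\|_{L^2}\|e-\tilde e\|_{L^2}.
\]
Young's inequality gives the lower bound for $V_\varepsilon$. The upper bound follows by testing with $\mu^*$.
\end{proof}

\subsection{The constrained distance}

Let $H^\rho=0$ and let $\Lambda$ be independent of time. Denote by $W^2$ the least energy of a path with given endpoints. Denote by $W_H^2$ the least energy under the constraint $\Hc\mu=0$.

\begin{theorem}\label{thm:chow}
Suppose that $H$ is Lipschitz and nonholonomic. For all endpoints of mass at most $M$,
\[
W\le W_H\le C\,W^{1/2},\qquad C=C(H,\Omega,\delta,M).
\]
The exponent $1/2$ cannot be improved at any finitely supported $\rho_0$ that has an interior atom where $H^\omega\ne0$.
\end{theorem}

\begin{proof}
We may assume $W>0$. Take a path with action at most $2W^2$, and reparametrize it by $\sin^2(\pi t/2)$. The resulting path $\mu$ satisfies $\E(\mu)\le CW^2$ and $|\Hc\mu(t)|\le CWt(1-t)$. Hence $[\Hc\mu]\le CW$.

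Since $W$ is bounded in terms of $\Omega$, $\delta$ and $M$, Lemma~\ref{lem:res} gives loops $\mu^i$ at $\rho_i$ with output $-\Hc\mu$ and energy at most $CW$. The paths $(\mu+\mu^0)/2$ and $(\mu+\mu^1)/2$ satisfy the constraint. Their concatenation runs from $\rho_0$ through $(\rho_0+\rho_1)/2$ to $\rho_1$. Thus $W_H^2\le CW$.

For sharpness, let $x$ be an interior atom with $H_i^\omega(x)\ne0$. Choose a smooth $\phi$ such that $\Phi=(\nabla\phi,\phi)-(H_i^\omega,H_i^\zeta)$ vanishes on $\supp\rho_0$. Along a constrained path, Lemma~\ref{lem:lip} gives
\[
\Big|\frac d{dt}\int\phi\,d\rho_t\Big|=\Big|\int\Phi\cdot dm_t\Big|\le C\A^{1/2}\int_0^t\A^{1/2}.
\]
Therefore $|\int\phi\,d(\rho_1-\rho_0)|\le CW_H^2$. Obtain $\rho_1$ by moving the atom a small distance $\varepsilon$ in the direction $H_i^\omega(x)$. Then $W\le C\varepsilon$, while $W_H\ge c\sqrt\varepsilon$.
\end{proof}

No bracket condition is involved. For instance, in balanced transport in the plane, the pointwise constraint $e^{x_1}\dot x_2=0$ keeps every particle on a horizontal line. Its average $\int e^{x_1}d\omega_2=0$ allows any two probability measures to be joined.

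\section{An Orbit Theorem for Rate-Independent Constraints}\label{sec:orbit}

We now take $\delta<\infty$ and drop all rank conditions. Let $h:\Omega\to\R^p$ and $\Lambda=(H^\omega,H^\zeta):\Omega\to\R^{d\times(n+1)}$ be continuous, and let $c\in\R^p$. We impose the componentwise inequalities
\begin{equation}\label{eq:rate}
\int h\,d\rho_t\le c,\qquad\int\Lambda\,dm_t\le0\qquad\text{for a.e. }t .
\end{equation}
Equalities are written as pairs of inequalities. These constraints are \textbf{rate independent}, meaning that increasing changes of time preserve them.

\subsection{Monotone quantities and reduction of the support}

For a Lipschitz curve $\gamma:[0,1]\to\Omega$, put
\[
\kappa(\gamma)=\int_0^1H^\omega(\gamma)\,\dot\gamma\,ds-H^\zeta(\gamma(1))+H^\zeta(\gamma(0))\in\R^d .
\]
If $H^\zeta$ is $C^1$, the components of $\kappa(\gamma)$ are the line integrals of the fields $K_i$.

\begin{definition}
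Fix $\rho_0$ and $\rho_1$. For a closed set $Z\subset\Omega$, let $L(Z)$ be the space of all $\lambda\in\R^d$ with $\lambda\cdot\kappa(\gamma)=0$ for every Lipschitz curve in $Z$. Let $\Pc(Z)$ be the set of nonnegative measures $\rho$ on $Z$ such that $\int h\,d\rho\le c$ and
\[
\int\lambda\cdot H^\zeta\,d\rho_1\le\int\lambda\cdot H^\zeta\,d\rho\le\int\lambda\cdot H^\zeta\,d\rho_0
\qquad\text{for all }\lambda\in L(Z)\cap\R_+^d .
\]
The \textbf{reduced supports} are
\[
Z_0=\Omega,\qquad Z_{k+1}=\overline{\textstyle\bigcup_{\rho\in\Pc(Z_k)}\supp\rho}.
\]
\end{definition}

The cone $L(Z)\cap\R^d_+$ is finitely generated. So each $\Pc(Z)$ is defined by finitely many static moment inequalities.

\subsection{Characterization of feasibility}

\begin{theorem}\label{thm:orbit}
Let $\delta<\infty$, let $h$ and $\Lambda$ be continuous, and let $\rho_0,\rho_1$ be arbitrary finite nonnegative measures. The sequence $Z_k$ is constant for $k\ge d+1$, and \eqref{eq:rate} is feasible if and only if
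\[
\rho_0,\rho_1\in\Pc(Z_{d+1}).
\]
In that case there are a measure $\sigma$ and a feasible path whose densities are
\begin{equation}\label{eq:bezier}
\rho_t=(1-\theta)^2\rho_0+2\theta(1-\theta)\sigma+\theta^2\rho_1,\qquad\theta=\sin^2(\pi t/2).
\end{equation}
\end{theorem}

We use the superposition principle of Bredies, Carioni and Fanzon \cite{BCF}. It states that a path with $m_t=(v_t,g_t)\rho_t$ can be written as
\[
\rho_t=\int a(t)\,\delta_{\gamma(t)}\,d\Sigma(\gamma,a),\qquad t\in[0,1],
\]
for a nonnegative measure $\Sigma$ on weighted curves. For $\Sigma$-a.e.\ curve, the weight $a\ge0$ is absolutely continuous with $\dot a=g_t(\gamma)a$. Moreover, $\gamma$ is locally absolutely continuous on $\{a>0\}$, with $\dot\gamma=v_t(\gamma)$ there.

\begin{proof}
The sets $Z_k$ decrease, so the spaces $L(Z_k)$ increase. Thus $L(Z_k)=L(Z_{k+1})$ for some $k\le d$. For this $k$ we have $\Pc(Z_{k+1})=\Pc(Z_k)$, and hence $Z_{k+2}=Z_{k+1}$. This proves the first claim. Write $Z=Z_{d+1}$ and $L=L(Z)$.

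\emph{Necessity.}
Consider a feasible path, and suppose inductively that every $\rho_t$ is supported in $Z_k$. By continuity, $\Sigma$-a.e.\ curve lies in $Z_k$ whenever its weight is positive.

Let $\lambda\in L(Z_k)\cap\R^d_+$. The identity defining $L(Z_k)$ extends to absolutely continuous arcs by reparametrization. It shows that $\lambda\cdot H^\zeta(\gamma)$ is locally absolutely continuous on $\{a>0\}$, with derivative $\lambda^TH^\omega(\gamma)\dot\gamma$. On that set, therefore,
\[
\frac d{dt}\big(a\,\lambda\cdot H^\zeta(\gamma)\big)=a\,\lambda^T\Lambda(\gamma)\,(v_t,g_t)(\gamma).
\]
The function being differentiated is continuous and vanishes on $\{a=0\}$. The right side is integrable for $dt\otimes\Sigma$. We may thus integrate over the components of $\{a>0\}$, and then over $\Sigma$, to obtain
\[
\int\lambda\cdot H^\zeta\,d(\rho_t-\rho_s)=\int_s^t\lambda\cdot\Big(\int\Lambda\,dm_\tau\Big)d\tau\le0
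\qquad(s\le t).
\]
So $\rho_t\in\Pc(Z_k)$ for all $t$, and $\rho_t$ is supported in $Z_{k+1}$. By induction, $\rho_0,\rho_1\in\Pc(Z)$.

\emph{Sufficiency.}
Suppose that $\rho_0,\rho_1\in\Pc(Z)$. If $Z$ is empty, the zero path is feasible. Otherwise we proceed in three steps.

\emph{Step 1: stationary flows on $Z$.}
A Lipschitz curve $\gamma$ in $Z$ defines the control
\[
w_\gamma=\big(\gamma_\#(\dot\gamma\,ds),\ \delta_{\gamma(0)}-\delta_{\gamma(1)}\big).
\]
It satisfies $\partial w_\gamma=0$ and $\int\Lambda\,dw_\gamma=\kappa(\gamma)$. Choose finitely many curves whose vectors $\kappa(\gamma)$ span $L^\perp$. Their controls have bounded densities with respect to the finite measure
\[
\nu=\sum_\gamma\big(\gamma_\#ds+\delta_{\gamma(0)}+\delta_{\gamma(1)}\big).
\]

\emph{Step 2: an admissible measure that carries these flows.}
Since $Z_{d+2}=Z$, every open set meeting $Z$ is charged by some element of $\Pc(Z)$. Take a countable convex combination of such elements, with coefficients small enough to keep the mass finite. This gives $\rho^*\in\Pc(Z)$ with support $Z$.

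Put $\Phi=(h,H^\zeta)$. The range of $\int\Phi\Phi^Td\rho^*$ is the span of $\Phi(Z)$. Hence $\int\Phi\,d\nu=\int\Phi\,(q\cdot\Phi)\,d\rho^*$ for some vector $q$. For small $\varepsilon>0$, the measure
\[
\sigma=(1-\varepsilon\,q\cdot\Phi)\rho^*+\varepsilon\nu
\]
satisfies $\sigma\ge\varepsilon\nu$ and has the same $\Phi$-moments as $\rho^*$. So $\sigma\in\Pc(Z)$.

\emph{Step 3: the path.}
Let $\eta_0=\int H^\zeta d(\sigma-\rho_0)$ and $\eta_1=\int H^\zeta d(\rho_1-\sigma)$. Then $\lambda\cdot\eta_i\le0$ for all $\lambda\in L\cap\R^d_+$. By Farkas' lemma there are $z_i\in L^\perp$ with $\eta_i+z_i\le0$. By Step 1, $z_i=\int\Lambda\,dw_i$ for a linear combination $w_i$ of the chosen controls. Define $\rho_t$ by \eqref{eq:bezier}, and put
\[
m_t=(0,\partial_t\rho_t)+2\dot\theta\big((1-\theta)w_0+\theta w_1\big).
\]
The continuity equation and the density constraints hold. Moreover,
\[
\int\Lambda\,dm_t=2\dot\theta\big((1-\theta)(\eta_0+z_0)+\theta(\eta_1+z_1)\big)\le0 .
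\]
The three coefficients in \eqref{eq:bezier} are squares of smooth functions, so the first term of $m_t$ has bounded action. Since $\rho_t\ge2\varepsilon\theta(1-\theta)\nu$, the second has action at most $C\dot\theta^2/(\theta(1-\theta))=C\pi^2$. The energy is therefore finite.
\end{proof}

\begin{example}[A hidden conservation law]
On the unit disc, impose $\int\Lambda\,dm_t=0$ with the two rows
\[
(H^\omega_1,H^\zeta_1)=(2x_1e_1,\ x_1^2),\qquad
(H^\omega_2,H^\zeta_2)=((1+x_1)e_2,\ x_2).
\]
The only conserved quantity visible on $Z_0$ is $\int x_1^2\,d\rho$. If it has the same positive value at both endpoints, then $Z_1=\Omega$ and the problem is feasible. If it vanishes at both, then $Z_1=\Omega\cap\{x_1=0\}$. On this set the second constraint becomes a conservation law too. The problem is then feasible exactly when $\int x_2\,d\rho_0=\int x_2\,d\rho_1$.
\end{example}

\section{The Time-Discrete Problem}\label{sec:time}

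In this section $\delta\in(0,\infty]$. Let $\mathcal D$ be any weakly closed convex set of nonnegative measures, and let $\mathcal C$ be any weakly closed convex cone of controls. For $\rho_0,\rho_1\in\mathcal D$, let $V\in[0,\infty]$ be the infimum of the energy over paths with
\[
\rho_t\in\mathcal D,\qquad m_t\in\mathcal C\qquad\text{for a.e. }t .
\]
This includes \eqref{eq:rate}. It also includes upper bounds on the density or on $\int\rho\log\rho$, and pointwise conditions such as $\zeta\ge0$.

\subsection{Discretized problem}

We use the staggered time grid of \cite{PPO,NBNC} and leave space continuous. The unknowns are signed measures $\rho^0=\rho_0,\rho^1,\dots,\rho^N=\rho_1$ and controls $m^1,\dots,m^N$. Put $\sigma^k=(\rho^{k-1}+\rho^k)/2$. As in \cite{NBNC}, positivity and the density constraints are imposed only on these centered values:
\[
V_N=\inf\Big\{N\sum_{k=1}^N\A(\sigma^k,m^k):\
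\rho^k-\rho^{k-1}=\partial m^k,\ \ \sigma^k\in\mathcal D,\ \ m^k\in\mathcal C\Big\}.
\]

\begin{theorem}\label{thm:time}
There is an absolute constant $C$ such that, for all data as above and all $N\ge3$,
\[
\Big(1+\frac CN\Big)^{-1}V\le V_N\le\Big(1+\frac CN\Big)V .
\]
In particular, the continuous problem is feasible if and only if $V_3<\infty$.
\end{theorem}

Both inequalities are proved by averaging in time with nonnegative weights, which preserves the constraints. The averaging window is narrow near the endpoints and wider in the middle.

\subsection{Averaging kernels and proof of the estimate}

Let $\Theta(z)=1/(1+e^{-z})$. Given points $y_0<\dots<y_S$, put $\Theta_k(y)=\Theta(y-y_k)$ and
\[
p_k=\Theta_{k-1}-\Theta_k,\qquad
j_k=\tfrac12(\Theta_{k-1}'+\Theta_k'),\qquad k=1,\dots,S .
\]
All constants in this subsection are absolute.

\begin{lemma}\label{lem:kernel}
For every integer $S\ge1$, one can choose $0=y_0<\dots<y_S=Y$ so that the following hold.
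\begin{enumerate}
\item[(a)] There is a function $\beta$ on $[0,Y]$ with $1\le\beta(y)\le1+\min(y,Y-y)$ and
\[
\int_0^Y\sqrt\beta\,dy=S,\qquad
\sum_{k=1}^S\int_0^Y\beta\,\frac{p_k^2}{j_k}\,dy\le S+C .
\]
\item[(b)] There is a continuous $w>0$ on $\R$ with
\[
\int_\R w\,dy\le S+C,\qquad
\int_\R\frac{j_k^2}{p_k\,w}\,dy\le1\quad\text{for every }k .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta(y)=1+y(Y-y)/Y$ on $[0,Y]$, and $\beta=1$ elsewhere. Choose $Y$ so that $\int_0^Y\sqrt\beta=S$, and choose the nodes so that $\int_{y_{k-1}}^{y_k}\sqrt\beta=1$. Since $S\ge1$, the number $Y$ is bounded below by a positive constant.

The function $\beta$ is $1$-Lipschitz. On $[0,Y]$ it satisfies $|\beta''|\le C/\beta$ and $\beta\ge1+\frac12\min(y,Y-y)$. Let $h_k\le1$ be the length of $[y_{k-1},y_k]$, let $\bar y_k$ be its midpoint, and put $\beta_k=\beta(\bar y_k)$. Then $h_k\sqrt{\beta_k}$ is bounded above and below by positive constants. Using the midpoint rule for the first relation, we get
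\begin{equation}\label{eq:nodes}
h_k\sqrt{\beta_k}=1+O(\beta_k^{-2}),\qquad
\sum_k\beta_k^{-2}\le C\int_0^Y\beta^{-3/2}\,dy\le C .
\end{equation}

Write $z=y-\bar y_k$. The functions $p_k/h_k$ and $j_k$ are even probability densities in $z$, both comparable to $e^{-|z|}$. Since $|\Theta'''|\le\Theta'$, they differ by $O(h_k^2e^{-|z|})$. Probability densities $f,g$ satisfy $\int f^2/g=1+\int(f-g)^2/g$. Hence the two kernels
\begin{equation}\label{eq:kernels}
\frac{p_k^2}{h_k^2\,j_k}\qquad\text{and}\qquad\frac{h_k\,j_k^2}{p_k}
\end{equation}
are even, are comparable to $e^{-|z|}$, and have integral $1+O(h_k^4)=1+O(\beta_k^{-2})$.

Let $w_0(y)=\sqrt{\beta(y)}\,e^{-\dist(y,[0,Y])/2}$. We claim that each of the functions $f=\beta\mathbf 1_{[0,Y]}$ and $f=1/w_0$ satisfies
\[
f(\bar y_k+z)+f(\bar y_k-z)\le2f(\bar y_k)\big(1+C\beta_k^{-2}e^{3|z|/4}\big).
\]
If $|z|\le(\beta_k-1)/2$, both points lie in $[0,Y]$, and $\beta$ is comparable to $\beta_k$ between them. The claim then follows from Taylor's formula and $|f''|\le Cf\beta^{-2}$. Otherwise $\beta_k\le2|z|+1$, and it follows from the bound $f(\bar y_k\pm z)\le f(\bar y_k)(1+|z|)e^{|z|/2}$.

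Integrating the claim against the kernels \eqref{eq:kernels}, and using \eqref{eq:nodes}, gives
\[
\int_0^Y\beta\,\frac{p_k^2}{j_k}\,dy\le1+C_1\beta_k^{-2},\qquad
\int_\R\frac{j_k^2}{p_kw_0}\,dy\le1+C_1\beta_k^{-2}.
\]
Summing the first inequality over $k$ proves (a).

For (b), normalize $j_k^2/(p_kw_0)$ to a probability density. The normalizing integral is bounded below, as one sees from the region $|z|\le1$. So this density is at most $C(1+|z|)e^{-|z|/2}$. Since $\beta\le\beta_k+|z|$, the mean of $\beta^2$ under it is at most $C_2\beta_k^2$.

Put $w=w_0(1+C_1C_2\beta^{-2})$. Jensen's inequality for the concave increasing function $x\mapsto x/(x+C_1C_2)$ gives
\[
\int_\R\frac{j_k^2}{p_kw}\,dy
\le(1+C_1\beta_k^{-2})\,\frac{C_2\beta_k^2}{C_2\beta_k^2+C_1C_2}=1 .
\]
Finally, $\int w\le S+C$ by \eqref{eq:nodes}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:time}]
\emph{From a discrete path to a continuous one.}
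Take admissible discrete variables of finite cost, and apply Lemma~\ref{lem:kernel} with $S=N$. Set $\sigma^0=\rho_0$, $\sigma^{N+1}=\rho_1$ and $m^0=m^{N+1}=0$. Then
\[
\sigma^{k+1}-\sigma^k=\tfrac12\partial(m^k+m^{k+1}),\qquad0\le k\le N .
\]
For $y\in\R$ define
\[
\rho(y)=(1-\Theta_0)\rho_0+\sum_{k=1}^Np_k\sigma^k+\Theta_N\rho_1\in\mathcal D,
\qquad
m(y)=\sum_{k=1}^Nj_km^k\in\mathcal C .
\]
Summation by parts gives $\partial_y\rho=\partial m$. Also $\rho(y)$ tends to $\rho_0$ as $y\to-\infty$ and to $\rho_1$ as $y\to+\infty$. Change time by $t=T^{-1}\int_{-\infty}^yw$, where $T=\int_\R w$. By \eqref{eq:jensen} and Lemma~\ref{lem:kernel}(b), the resulting feasible path has energy
\[
T\int_\R\frac{\A(\rho(y),m(y))}{w(y)}\,dy\le(N+C)\sum_{k=1}^N\A(\sigma^k,m^k).
\]
Thus $V\le(1+C/N)V_N$.

\emph{From a continuous path to a discrete one.}
Suppose that $V<V'<\infty$, and take a feasible path with action at most $V'$ at a.e.\ time. Apply Lemma~\ref{lem:kernel} with $S=N-2$. Reparametrize the path by $t=S^{-1}\int_0^y\sqrt\beta$ for $y\in[0,Y]$, and let it rest at its endpoints outside this interval. Its action is then at most $V'S^{-2}\beta\mathbf 1_{[0,Y]}$. Define
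\[
\rho^{k+1}=\int_\R\Theta_k'\,\rho(y)\,dy\quad(0\le k\le S),
\qquad
m^{k+1}=\int_\R p_k\,m(y)\,dy\quad(1\le k\le S),
\]
and
\[
m^1=\int_\R(1-\Theta_0)\,m(y)\,dy,\qquad m^N=\int_\R\Theta_S\,m(y)\,dy .
\]
Integration by parts gives $\rho^k-\rho^{k-1}=\partial m^k$ for $1\le k\le N$. The constraints hold because $\mathcal D$ and $\mathcal C$ are closed and convex, and $\mathcal C$ is a cone.

By \eqref{eq:jensen} and Lemma~\ref{lem:kernel}(a), the steps $2,\dots,N-1$ have total action at most $V'S^{-2}(S+C)$. For the first step, $\sigma^1\ge\rho^1/2$ and $(1-\Theta_0)^2/\Theta_0'=e^{-y}$. Hence
\[
\A(\sigma^1,m^1)\le\frac{2V'}{S^2}\int_0^\infty(1+y)e^{-y}\,dy=\frac{4V'}{S^2}.
\]
The last step is symmetric. Therefore $V_N\le NS^{-2}(S+C)V'\le(1+C/N)V'$. Let $V'\downarrow V$.
\end{proof}

\section{Conclusions, Future Work and Limitations}\label{sec:concl}

We have characterized feasibility for two classes of constraints. For Lipschitz nonholonomic constraints, under assumption \eqref{eq:int}, a square-integrable output can be obstructed only at the two endpoints. For rate-independent constraints in the unbalanced model, the only obstructions are the moment inequalities found by a finite reduction. In the rate-independent case, the time discretization also has a relative error bound that does not depend on the data.

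These results do not cover every system of the form \eqref{eq:box}. In particular, they do not treat time-dependent moments of the density, or rate equations for such moments. Rate equations can be very rigid. Given a Lipschitz vector field $f$, consider the $n+2$ affine constraints
\[
\rho_t(\Omega)=1,\qquad
\frac d{dt}\int x\,d\rho_t=\int f\,d\rho_t,\qquad
\frac d{dt}\int|x|^2d\rho_t=2\int x\cdot f\,d\rho_t .
\]
They imply $\frac d{dt}\operatorname{Var}\rho_t\le2\operatorname{Lip}(f)\operatorname{Var}\rho_t$. A point mass must therefore remain a point mass and follow $\dot x=f(x)$. So the general feasibility problem contains the two-point problem for arbitrary Lipschitz differential equations.

Three further questions remain. Without \eqref{eq:int}, mass on the boundary adds one-sided conditions that we have not analyzed. For balanced transport with general rate-independent constraints, we have the test $V_3<\infty$ but no explicit analogue of Theorem~\ref{thm:orbit}. Finally, Theorem~\ref{thm:time} does not address the spatial grid, whose error must depend on the geometry of the constraints.

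\end{document}
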